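\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\mysection}[1]{\section{\MakeUppercase{#1}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathsf{OP}}}
\newcommand{\hsnorm}[1]{\lVert #1\rVert_{\mathsf{HS}}}

\title{A Short Proof of the Nystr\"om Preconditioning Bound\\ for Kernel Machines}
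\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral preconditioners accelerate the training of kernel models by flattening
the largest eigenvalues of the empirical covariance operator. In practice they
are computed from $s$ of the $n$ training points. Abedsoltan, Pandit, Rademacher
and Belkin proved that, for $s$ of order $\eps^{-4}\log^4 n$, subsampling
increases the condition number by a factor of at most $(1+\eps)^4$.

We give an elementary proof of their theorem. It replaces the perturbation theory
of operator square roots and absolute values by one scalar inequality and Weyl's
inequality. The argument also yields more: $s$ of order $\eps^{-2}$ is enough,
however large $n$ is.
\end{abstract}

\mysection{Introduction}

\begin{table}[t]
\centering
\caption{Sample sizes that guarantee $\kappa_{s,q}\le(1+\eps)^4\kappa_q$ with a
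fixed probability, for $\eps\le1$. The quantity $C_{K,q}\ge1$ is defined in
\eqref{eq:C} and does not involve $n$. Both proofs use Weyl's inequality and
concentration of covariance operators.}
\label{tab:compare}
\medskip
\begin{tabular}{lcl}
\toprule
\textbf{Analysis} & \textbf{Sample size} & \textbf{Further perturbation bounds}\\
\midrule
\citet{APRB} & $O(C_{K,q}^4\,\eps^{-4}\log^4 n)$ & for $\cA^{1/2}$ and for $|\cA|$\\[0.5ex]
Theorem~\ref{thm:main} & $O(C_{K,q}^2\,\eps^{-2})$ & none\\
\bottomrule
\end{tabular}
\end{table}

Large kernel models are trained by iterative solvers, and several of the fastest,
including \textsc{Falkon} \citep{Falkon} and \textsc{EigenPro} \citep{MB17,MB19},
owe their speed to preconditioning. For the square loss on $n$ data points, the
Hessian is the empirical covariance operator $\cK$. The rate of gradient descent
is set by its condition number $\kappa(\cK)$. Here, for a nonzero operator $\cA$
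of finite rank, $\kappa(\cA)$ is the largest singular value divided by the
smallest nonzero one.

\paragraph{Spectral preconditioning.}
The level-$q$ preconditioner $\cP_q$ of \citet{MB17} lowers the leading
eigenvalues of $\cK$ to the $q$th one. The relevant condition number then becomes
$\kappa_q:=\kappa(\cP_q\cK)$. The price is a partial eigendecomposition of an
$n\times n$ matrix.

\paragraph{Nystr\"om approximation.}
To avoid that cost, \citet{MB19} apply the same construction to a subsample of
size $s$. The resulting preconditioner $\cP_{s,q}$ need not commute with $\cK$,
and its quality is measured by
\[
\kappa_{s,q}:=\kappa\bigl(\cP_{s,q}^{1/2}\,\cK\,\cP_{s,q}^{1/2}\bigr).
\]
\citet{APRB} proved that $\kappa_{s,q}\le(1+\eps)^4\kappa_q$ with high probability
once $s$ is of order $\eps^{-4}\log^4n$. This is the guarantee quoted in later work
\citep{EP4}, and we know of no other proof of it. Their strategy is to show that
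the two preconditioners are close. They pass to square roots using
$\opnorm{\cA^{1/2}-\cB^{1/2}}\le\opnorm{\cA-\cB}^{1/2}$, and they control eigenvalue
thresholding through the Lipschitz constant of the matrix absolute value, which
grows logarithmically with the dimension \citep{Bhatia10}. Further lemmas turn the
resulting additive bound into a multiplicative one and transfer it to inverses.

\subsection{Main contribution}

We prove the theorem without comparing the two preconditioners. The number
$\kappa_q$ is an explicit ratio of two eigenvalues of $\cK$, so it suffices to bound
$\cK$ above and below by multiples of $\cP_{s,q}^{-1}$. One bound is immediate. The
other comes from
\begin{equation}\label{eq:scalar}
\max\{x,y\}\le x+y-z\qquad\text{whenever } z\le x\text{ and }z\le y.
\end{equation}
The right side is affine in $x$, so a perturbation of the operator substituted for
$x$ passes through it unchanged. The sample size improves as a by-product; see
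Table~\ref{tab:compare}.

\paragraph{Related arguments.}
From \citet{APRB} we keep the description of the preconditioner by thresholding and
the probabilistic step, which rests on \citet{RBD}. Bounding the extreme eigenvalues
of a preconditioned matrix directly is standard in numerical linear algebra. The
closest precedent is \citet[Proposition~5.3]{FTU}, a deterministic bound for a
preconditioner of the same shape, built from a low-rank approximation that lies
below the target matrix in the semidefinite order. \citet{GOS} analyze such a
preconditioner for ridge regression up to constant factors, and \citet{DEFTW} give a
short argument in the semidefinite order for kernel ridge regression. We borrow from
this literature the device of absorbing an additive error into an operator that
dominates a multiple of the identity. In our problem the error can have either sign,
there is no ridge term, and the loss relative to $\kappa_q$ must tend to $1$. The
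term $-z$ in \eqref{eq:scalar} is what meets the last requirement.

\paragraph{Organization:}
Sections~\ref{sec:prelim} and~\ref{sec:setup} fix the tools and the setting. The
theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof},
using one matrix lemma that is proved in Section~\ref{sec:lemma}.

\mysection{Preliminaries}\label{sec:prelim}

\paragraph{Notation:}
The operator and Hilbert--Schmidt norms are written $\opnorm{\cdot}$ and
$\hsnorm{\cdot}$; the first is at most the second. For self-adjoint operators,
$\cA\preceq\cB$ means that $\cB-\cA$ is positive semidefinite. This relation survives
multiplication on both sides by one self-adjoint operator. If
$\opnorm{\cA-\cB}\le\Delta$, then $\cA\preceq\cB+\Delta\cI$ and
$\cB\preceq\cA+\Delta\cI$. Eigenvalues are listed in non-increasing order with
multiplicity, padded with zeros if necessary. Logarithms are natural.

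\paragraph{Eigenvalue thresholding:}
For self-adjoint $\cB$ on a finite-dimensional space, $h_\alpha(\cB)$ is the operator
with the same eigenvectors in which each eigenvalue $b$ becomes $\max\{b,\alpha\}$.

\paragraph{Two classical inequalities:}
\emph{Weyl's inequality} says that the $i$th eigenvalues of two compact positive
semidefinite operators $\cA,\cB$ differ by at most $\opnorm{\cA-\cB}$. It is a direct
consequence of the min-max principle. \emph{McDiarmid's inequality} \citep{McD}
concerns a function $F$ of $m$ independent random variables that changes by at most
$c$ when any one of them is altered. It says that
$\Pr(F>\EE F+t)\le\exp(-2t^2/(mc^2))$ for $t>0$.

\mysection{Problem Setup}\label{sec:setup}

The setting is that of \citet{APRB}. Let $K:\RR^d\times\RR^d\to\RR$ be a bounded,
continuous, symmetric positive definite kernel, with reproducing kernel Hilbert
space $\cH_K$. The points $x_1,\dots,x_n$ are independent with common law $\rho$. The
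subsample is $x_{i_1},\dots,x_{i_s}$, where the indices are almost surely distinct
and the tuple $(i_1,\dots,i_s)$ is independent of the points. Its law is otherwise
arbitrary. With $\xi(x):=K(x,\cdot)\otimes K(x,\cdot)$, set
\[
\cT:=\int\xi(x)\,\rho(\mathrm dx),\qquad
\cK:=\frac1n\sum_{i=1}^n\xi(x_i),\qquad
\cK':=\frac1s\sum_{k=1}^s\xi(x_{i_k}).
\]
These are positive semidefinite Hilbert--Schmidt operators on $\cH_K$. Call their
eigenvalues $\lambda_i^*$, $\lambda_i$ and $\lambda_i'$, respectively, and let
$\psi_i$ and $\psi_i'$ be corresponding orthonormal eigenfunctions of $\cK$ and
$\cK'$. When $\lambda_q,\lambda_q'>0$, the two preconditioners are
\begin{equation}\label{eq:P}
\cP_q:=\cI-\sum_{i<q}\Bigl(1-\frac{\lambda_q}{\lambda_i}\Bigr)\psi_i\otimes\psi_i,
\qquad
\cP_{s,q}:=\cI-\sum_{i<q}\Bigl(1-\frac{\lambda_q'}{\lambda_i'}\Bigr)\psi_i'\otimes\psi_i'.
\end{equation}
Finally, for $\lambda_q^*>0$ put
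\begin{equation}\label{eq:C}
\beta:=\sup_xK(x,x),\qquad C_{K,q}:=\beta/\lambda_q^*.
\end{equation}
Since $\lambda_q^*\le\operatorname{tr}\cT\le\beta$, we have $C_{K,q}\ge1$.

\mysection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $q\ge1$ satisfy $\lambda_q^*>0$, and
let $\eps>0$ and $\delta\in(0,1)$. Suppose that
\begin{equation}\label{eq:s}
s\ge\max\Bigl\{16,\frac{64}{\eps^2}\Bigr\}\,C_{K,q}^2\log\frac4\delta .
\end{equation}
Then, with probability at least $1-\delta$, both $\lambda_q$ and $\lambda_q'$ are
positive and
\[
\kappa\bigl(\cP_{s,q}^{1/2}\,\cK\,\cP_{s,q}^{1/2}\bigr)\le(1+\eps)^4\,\kappa(\cP_q\cK).
\]
\end{theorem}

This contains the earlier theorem for all values of the parameters.

\begin{corollary}[the main theorem of \citealp{APRB}]\label{cor:original}
With $c_1=16$ and $c_2=256$, the conclusion of Theorem~\ref{thm:main} holds whenever
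\[
s\ge\max\Bigl\{c_1C_{K,q}^2,\ \frac{c_2C_{K,q}^4\log^4(n+1)}{\eps^4}\Bigr\}\log\frac4\delta .
\]
\end{corollary}
\begin{proof}
The first term gives $n\ge s\ge16$, so $\log(n+1)\ge1$. The maximum is at least the
geometric mean of its two terms, which is
$64\,C_{K,q}^3\log^2(n+1)/\eps^2\ge64\,C_{K,q}^2/\eps^2$. Hence \eqref{eq:s} holds.
\end{proof}

\subsection{Cost of the preconditioner}

The operator $\cP_{s,q}$ is built from $q$ eigenvectors of an $s\times s$ kernel
matrix. For fixed $K$, $\rho$, $q$ and $\delta$, and $\eps\le1$,
Theorem~\ref{thm:main} therefore allows a preconditioner with $O(\eps^{-2})$ stored
coefficients and a setup cost that does not grow with $n$.

\mysection{Proof of Main Result}\label{sec:proof}

There are two steps. (i)~Lemma~\ref{lem:conc} shows that $\cK$ and $\cK'$ are both
close to $\cT$. (ii)~Proposition~\ref{prop:det} bounds $\kappa_{s,q}/\kappa_q$
deterministically in terms of $\opnorm{\cK-\cK'}$.

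The first step is known; up to the constant it is Theorem~7 of \citet{RBD}. We
include the standard bounded-differences proof for completeness.

\begin{lemma}\label{lem:conc}
Let $z_1,\dots,z_m$ be independent with law $\rho$, and let $\tau\ge1$. With
probability at least $1-e^{-\tau}$,
\[
F:=\Bigl\lVert\frac1m\sum_{j=1}^m\xi(z_j)-\cT\Bigr\rVert_{\mathsf{HS}}
\le2\beta\sqrt{\tau/m}.
\]
\end{lemma}
\begin{proof}
We have $\langle\xi(x),\xi(z)\rangle_{\mathsf{HS}}=K(x,z)^2\in[0,\beta^2]$, so
$\hsnorm{\xi(x)}\le\beta$ and $\hsnorm{\xi(x)-\xi(z)}\le\sqrt2\beta$. The operators
$\xi(z_j)-\cT$ are independent and centered, whence
$(\EE F)^2\le\EE F^2\le\beta^2/m$. McDiarmid's inequality with $c=\sqrt2\beta/m$ and
$t=\beta\sqrt{\tau/m}$ shows that $F\le\beta(1+\sqrt\tau)/\sqrt m$ with probability at
least $1-e^{-\tau}$.
\end{proof}

\begin{proposition}\label{prop:det}
If $\lambda_q,\lambda_q'>0$ and $\Delta:=\opnorm{\cK-\cK'}$, then
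\[
\kappa_{s,q}\le\Bigl(1+\frac{\Delta}{\lambda_q'}\Bigr)
\Bigl(1+\frac{3\Delta}{\lambda_q}\Bigr)\kappa_q .
\]
\end{proposition}
\begin{proof}
Let $V:=\operatorname{span}\{K(x_i,\cdot):1\le i\le n\}$, which is the range of $\cK$,
and let $r:=\dim V\ge q$. The nonzero eigenvalues of $\cP_q\cK$ are
$\min\{\lambda_i,\lambda_q\}$ for $i\le r$, so $\kappa_q=\lambda_q/\lambda_r$.

The subsample is part of the sample, so the range of $\cK'$ lies in $V$. Thus $\cK$,
$\cK'$ and $\cP_{s,q}$ preserve both $V$ and $V^\perp$, and
$\cP_{s,q}^{1/2}\cK\cP_{s,q}^{1/2}$ vanishes on $V^\perp$. We may therefore restrict
all operators to $V$. There $\cK$ is positive definite, and \eqref{eq:P} reads
$\cP_{s,q}=\lambda_q'\cM^{-1}$ with $\cM:=h_{\lambda_q'}(\cK')$. In particular
$\kappa_{s,q}=\kappa(\cM^{-1/2}\cK\cM^{-1/2})$.

Apply Lemma~\ref{lem:sandwich} below with $\cA=\cK$ and $\cB=\cK'$, and multiply on
both sides by $\cM^{-1/2}$:
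\[
\frac{\lambda_r}{\lambda_q+3\Delta}\,\cI
\preceq\cM^{-1/2}\cK\cM^{-1/2}
\preceq\Bigl(1+\frac\Delta{\lambda_q'}\Bigr)\cI .
\]
The ratio of the upper constant to the lower one is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditionally on the indices, $x_{i_1},\dots,x_{i_s}$ are independent with law $\rho$.
So Lemma~\ref{lem:conc} applies to both $\cK$ and $\cK'$. Take
$\tau=\log(4/\delta)>1$. By a union bound, $n\ge s$ and \eqref{eq:s}, with probability
at least $1-\delta$,
\[
\max\bigl\{\opnorm{\cK-\cT},\opnorm{\cK'-\cT}\bigr\}
\le2\beta\sqrt{\tau/s}\le\lambda_q^*\min\Bigl\{\frac12,\frac\eps4\Bigr\}.
\]
On this event $\lambda_q,\lambda_q'\ge\lambda_q^*/2$ by Weyl's inequality, and
$\Delta\le\eps\lambda_q^*/2$ by the triangle inequality. Proposition~\ref{prop:det}
gives $\kappa_{s,q}\le(1+\eps)(1+3\eps)\kappa_q\le(1+\eps)^4\kappa_q$.
\end{proof}

\mysection{From Additive Error to Semidefinite Bounds}\label{sec:lemma}

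The remaining lemma is a statement about matrices. It involves neither kernels nor
randomness.

\begin{lemma}\label{lem:sandwich}
Let $\cA,\cB$ be self-adjoint operators on an $r$-dimensional inner product space,
with eigenvalues $a_1\ge\dots\ge a_r>0$ and $b_1\ge\dots\ge b_r\ge0$, and let
$\opnorm{\cA-\cB}\le\Delta$. If $q\le r$ and $b_q>0$, then $\cM:=h_{b_q}(\cB)$
satisfies
\[
\frac{a_r}{a_q+3\Delta}\,\cM\preceq\cA\preceq\Bigl(1+\frac\Delta{b_q}\Bigr)\cM .
\]
\end{lemma}
\begin{proof}
In an orthonormal eigenbasis of $\cB$, the operator $\cM$ is diagonal with entries
$\max\{b_i,b_q\}$. Hence $\cB\preceq\cM$ and $\cI\preceq\cM/b_q$, and so
\[
\cA\preceq\cB+\Delta\cI\preceq\Bigl(1+\frac\Delta{b_q}\Bigr)\cM .
\]
In the other direction,
\[
\cM\overset{\rm(a)}\preceq\cB+(b_q-b_r)\cI
\overset{\rm(b)}\preceq\cA+(a_q-a_r+3\Delta)\cI
\overset{\rm(c)}\preceq\frac{a_q+3\Delta}{a_r}\,\cA .
\]
Step (a) is \eqref{eq:scalar} for the diagonal entries:
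$\max\{b_i,b_q\}\le b_i+b_q-b_r$. Step (b) combines $\cB\preceq\cA+\Delta\cI$ with
Weyl's inequalities $b_q\le a_q+\Delta$ and $b_r\ge a_r-\Delta$. Step (c) uses
$\cI\preceq\cA/a_r$ and $a_q-a_r+3\Delta\ge0$.
\end{proof}

\begin{remark}
The error $\Delta$ may be far larger than $a_r$; it only has to be small next to
$a_q$ and $b_q$. Subtracting $b_r$ in step (a) is nevertheless essential to the
argument. Without it, the bound on $\kappa_{s,q}$ would tend to $\kappa_q+1$ rather
than $\kappa_q$ as $\Delta\to0$.
\end{remark}

\mysection{Conclusion}

The guarantee of \citet{APRB} follows from covariance concentration and the two
chains of inequalities in Lemma~\ref{lem:sandwich}. Their intermediate estimate,
that the quadratic forms of $\cP_q$ and $\cP_{s,q}$ are multiplicatively close, is
neither used nor reproved here. Bypassing it removes the factor $\log^4n$ from the
sample size and halves the exponents of $1/\eps$ and $C_{K,q}$.

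\end{document}
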